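# Means of Persistence Diagrams with Arbitrarily Small Relative Error using Planar Separators

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fréchet mean of $N$ persistence diagrams (PDs) minimizes a non-convex energy. Lacombe, Cuturi and Oudot replaced this problem by a convex optimal transport (OT) problem over measures. For $N=3$ the relaxation already has a gap and the original problem is NP-hard, and the efficient algorithms known to return a diagram guarantee at best a constant factor. We give a deterministic algorithm that returns a diagram whose energy is within a factor $1+\varepsilon$ of the global minimum. On inputs with $n$ points it runs in time $\exp((N\log n/\varepsilon)^{O(1)})$, which is quasi-polynomial for polylogarithmically many diagrams of any size. No assumption is made on the positions of the points. The same guarantee holds for $k$-means on PDs and for planar multidimensional assignment with squared Euclidean cost.

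## 1 Introduction

Topological data analysis (TDA) describes an object by a persistence diagram, a finite multiset of points above the diagonal of the plane. Each point records the birth and death of a topological feature. To summarize several objects by a descriptor of the same kind, one has to average diagrams.

**Means of PDs.** A mean of $D_1,\dots,D_N$ is a diagram minimizing
$$\widehat{\mathcal E}(D)=\sum_{i=1}^N d_2(D,D_i)^2,$$
where $d_2$ is the quadratic partial matching distance. For similar inputs, $\min\widehat{\mathcal E}$ can be arbitrarily small compared with their diameter or their total persistence. An additive error measured on those scales then says nothing, so we ask for a relative error.

**Related work.** Turner et al. [19] proved that means exist and gave an algorithm converging to a local minimum, later accelerated in [20]. Lacombe, Cuturi and Oudot [12] showed that local minima can be arbitrarily bad. They wrote $d_2$ as an OT cost, approximated it with additive error, and minimized a convex extension of $\widehat{\mathcal E}$ to measures. Barycenters of measures can be computed exactly in fixed dimension [2], but they need not be diagrams (see §2).

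When unit masses are required, the best input diagram gives a factor $2$, by the usual identity between variance and pairwise distances. For point sets, Kuroki and Matsui [11] obtain the factor $5/2-3/N$. Schemes for chromatic clustering [7] reach $1+\varepsilon$ in time exponential in the number of points of the mean. Cohen-Addad [6] studies approximation schemes for capacitated clustering, a related problem with one transport constraint rather than $N$. The reduction of Borgwardt and Patterson [4] shows that exact averaging of three planar point sets is NP-hard. To our knowledge, no factor below $3/2$ was known in subexponential time, even for $N=3$.

**Contributions.** Our main result is the following.

**Theorem 1.** *Let $D_1,\dots,D_N$ be diagrams with $n\ge2$ rational points in total, and let $\varepsilon\in(0,1)$. A diagram $D$ with*
$$\widehat{\mathcal E}(D)\le(1+\varepsilon)\min\widehat{\mathcal E}$$
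*can be computed deterministically in time $\exp((N\log n/\varepsilon)^{O(1)})$ times a polynomial in the bit size of the input.*

The difficulty is that a chain of close points carries a unit of mass over a long distance almost for free. Cutting the plane along straight lines can destroy many such chains. We cut instead along shortest paths of a metric that measures the traffic of an optimal solution. This metric is unknown, but we compute a short list of substitutes, one of which works.

Several ingredients are borrowed. Recursion on Voronoi separators comes from [1, 14, 17], portals and patching from [3], and potentials for planar flows from [10]. Penalizing a residual that is later routed crudely is an idea of Sherman [18]. The list of metrics is produced by the perceptron argument [15]. Proposition 2 is in the spirit of known comparisons between quadratic costs and path or flow costs [5, 16].

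**Notation.** Multisets are identified with sums of Dirac masses, $|\cdot|$ is the Euclidean norm, and $B(y,r)$ is a closed Euclidean disk. We assume that $N\ge2$ and that $1/\varepsilon$ is an integer.

## 2 Background on transport and diagrams

**OT.** For measures of equal mass, $W(\mu,\nu)^2$ is the least value of $\int|x-y|^2d\gamma$ over couplings $\gamma$. The function $W$ is a metric, and $W^2$ is homogeneous and subadditive in the pair $(\mu,\nu)$. Between multisets, some optimal coupling is a bijection.

For planar multisets $X_1,\dots,X_N$ of $m$ points each, put
$$\mathcal F(\mu)=\sum_iW(\mu,X_i)^2,\qquad \mathrm{OPT}=\min\{\mathcal F(\mu):\mu\text{ a multiset of }m\text{ points}\}.$$
Points of $X_i$ have *color* $i$, and a *group* consists of one point of each color. Thus OPT is the least value of $\sum_g\sum_{x\in g}|x-z_g|^2$ over partitions into groups, where $z_g$ is the mean of $g$.

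**Persistence diagrams.** The quantity $d_2(D,D')^2$ is the least cost of a partial matching. A matched pair pays its squared distance, and an unmatched point pays its squared distance to the diagonal.

**The gap of the relaxation.** The corollary to Proposition 6 in [12] states that the convex energy always has a diagram among its minimizers (see also [8]). This is not correct: the total unimodularity of each block of marginal constraints does not extend to the whole system. Emami and Pass [9, Example 1] give three planar sets of three points for which a fractional measure has $\mathcal F(\mu)<\mathrm{OPT}$. Translate these sets far above the diagonal. Leaving a point unmatched is then too expensive, so $\min\widehat{\mathcal E}=\mathrm{OPT}$, while the relaxed minimum is smaller. The same translation transfers NP-hardness to three diagrams.

**From diagrams to point sets.** We shall prove the following statement.

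**Theorem 2.** *If the $X_i$ lie in $\{0,\dots,L_0\}^2$, a multiset $\mu$ with $\mathcal F(\mu)\le(1+\varepsilon)\mathrm{OPT}$ can be computed deterministically in time $\exp((N\log(2mL_0)/\varepsilon)^{O(1)})$.*

**Proposition 1.** *Theorem 2 implies Theorem 1.*

The reduction replaces the diagonal by a dense chain of points of all colors. All propositions are proved in the supplementary material.

**Discretization.** We may assume that the $X_i$ are not all equal, so $\mathrm{OPT}\ge1/2$. Let $K\ge2$ be a power of two, chosen at the end, and put $L_1=2mKL_0$. Multiply all coordinates by $2mK$, so that
$$\mathrm{OPT}\ge mK^2,\tag{1}$$
and then add $8L_1+\frac12$ to each coordinate. Let $L=2^\lambda\in[20L_1,40L_1]$, and let $\Gamma$ be the grid graph on $\{0,\dots,L\}^2$.

The *data points* form the disjoint union $P$ of the $X_i$. Each is the center of a unit square, whose lower left corner is its *home*. For a vertex set $U$, let $E(U)$ be the set of edges with at least one endpoint in $U$.

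We write $a\lesssim b$ when $a\le(N\lambda)^Cb$ for an absolute constant $C$. Factors of $K$, of $1/\varepsilon$, and of the parameter $\Lambda$ below are never hidden.

## 3 Certifying transport costs using planar flows

We allow a solution to leave some points ungrouped, provided a cheap flow shows that they can be absorbed.

**Flows.** Orient the edges of $\Gamma$. A *flow* $f$ gives the net mass $f(e)$ crossing each edge from the square on its left to the square on its right, and vanishes on boundary edges. Its divergence, outflow minus inflow, is a signed measure on the centers of the squares.

A *potential* is a function $\varphi$ on the vertices that vanishes on the boundary. The divergence-free flows are exactly those of the form $d\varphi(e)=\varphi(\text{head})-\varphi(\text{tail})$.

Let $\rho(q,e)$ be $1$ plus the $\ell_1$ distance from $q\in P$ to the midpoint of $e$. Define
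$$c_e^\kappa(f)=\min\Big\{\sum_{q\in P}a(q,e):\ 0\le a(q,e)\le\kappa,\ \ |f(e)|\le\sum_{q\in P}\frac{a(q,e)}{\rho(q,e)}\Big\},$$
with $\min\emptyset=\infty$, and $c^\kappa=\sum_ec_e^\kappa$. We call $\kappa$ the *congestion*. The cost is nondecreasing in $|f|$, nonincreasing in $\kappa$, and satisfies
$$c_e^{\kappa+\kappa'}(f+f')\le c_e^\kappa(f)+c_e^{\kappa'}(f').\tag{2}$$

**Proposition 2 (Absorbing leftover points).** *Let $R_1\subseteq X_1$ and $R_i\subseteq X_i$. Let $f$ be a flow with divergence $R_1-R_i$ and $c^\kappa(f)\le\alpha$, where $1\le\kappa\lesssim1$. Then*
$$W(X_i,\ X_i-R_i+R_1)^2\lesssim\alpha+\sqrt{\alpha\,\mathrm{OPT}}.$$

**Links.** A *cell* is a half-open dyadic square in $[0,L)^2$ of side $b\ge1$. A *link* $(i,Q,Q')$ consists of a color and two cells of the same side $b$. Their centers $\hat x,\hat z$ must satisfy $|\hat x-\hat z|\le100N^2Kb$, and the axis-parallel square of side $Kb$ centered at $\hat z$ must lie in $(0,L)^2$.

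Draw $\zeta$ uniformly in that square, and put $\xi=\hat x+(\zeta-\hat x)/K$. The *core* of the link is the flow giving the expected signed number of crossings of each edge by the segment from $\xi$ to $\zeta$. For a data point $x\in Q$, the *tail* is defined likewise with the segment from $x$ to $\xi$. Their sum has divergence $\delta_x$ minus a measure depending only on $Q'$. Core values are signed areas of rational polygons divided by $(Kb)^2$, so they can be computed exactly.

**Proposition 3 (Size of cores and tails).** *On an edge $e$, the core and the tail have absolute value $\lesssim1/\rho(x,e)$. The core vanishes unless $\rho(x,e)\lesssim Kb$, and the tail vanishes unless $\rho(x,e)\lesssim b$.*

Consequently, take any signed sum of tails of distinct data points, and charge each tail to its own point $x$ in the definition of $c^\kappa$. The sum has cost $\lesssim\sum b^2$ at congestion $\lesssim1$. For cores, the corresponding bound is $\sum(Kb)^2$.

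**Certificates.** For $i\ge2$, fix an integer flow $J_i$ with divergence $X_1-X_i$ and $|J_i|\le m$. A *certificate* consists of:

- disjoint groups $g$, not necessarily covering $P$, each with a cell $Q'_g$;
- for each member $x$ of $g$, of color $i$, a link $(i,Q,Q'_g)$ with $x\in Q$;
- potentials $\varphi_2,\dots,\varphi_N$.

Its residual flows are
$$\mathrm{res}_i=J_i+d\varphi_i-\sum\text{cores of color }1+\sum\text{cores of color }i.$$
Given $\Lambda\ge2/\varepsilon$, the *price* of a link is $(1+\varepsilon)|\hat x-\hat z|^2+\Lambda b^2$. The *value* of the certificate is the sum of its prices plus $\Lambda\sum_ic^\kappa(\mathrm{res}_i)$.

**Proposition 4 (Upper bound).** *Let $1\le\kappa\lesssim1$, and take a certificate of value $v\le3\,\mathrm{OPT}$. Let $\mu$ consist of the centers of the cells $Q'_g$ and the ungrouped points of $X_1$. Then $\sqrt{\mathcal F(\mu)}\le\sqrt v+\sqrt\eta$, where $\eta\lesssim\mathrm{OPT}/\sqrt\Lambda$.*

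## 4 Near-optimal barycenters for persistence diagrams

**Profiles.** A *profile* $h$ assigns a number $h(q,s)\in[0,1]$ to each $q\in P$ and $s\in\{1,2,4,\dots,L\}$, with $h(q,1)=1$. Put
$$a_h(q,e)=\sum_sh(q,s)\min\Big(1,\frac s{\rho(q,e)}\Big)^3,\qquad w_h(e)=\sum_q\frac{a_h(q,e)}{\rho(q,e)},\qquad M_h(e)=\sum_qa_h(q,e).$$
Both $w_h$ and $M_h$ are linear in $h$, and we extend them additively to sets of edges. They satisfy
$$(3L)^{-4}\le w_h(e)\le(\lambda+1)|P|,\qquad c_e^{\lambda+1}(w_h)\le M_h(e).\tag{3}$$
Let $\mathrm{dist}_h$ be the path metric on $\Gamma$ with edge lengths $w_h$.

**Cuts.** Take a profile $H$ and a nonempty set $Y$ of vertices, and put $t=\mathrm{dist}_H(\cdot,Y)$. For an edge, $t(e)$ is the larger value of $t$ at its endpoints. A *spoke* is a shortest path from a vertex $u$ to $Y$.

A *cut* of a vertex set $U$ consists of $H$, $Y$, a family of spokes with vertex set $S$, and a partition $U\setminus S=U_1\sqcup U_2$. We require that $|U_1|,|U_2|\le\frac23|U|$ and that no edge joins $U_1$ to $U_2$. With $u$ ranging over the starting vertices of the spokes, define
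$$\psi(y)=\max_u\big(t(u)-\mathrm{dist}_H(u,y)\big)_+,\qquad Z=E(U)\cap E(\{\psi>0\}).$$
Then $|d\psi|\le w_H$, and $\psi\ge t$ on $S$. We call $Z$ the *zone* of the cut.

**Proposition 5 (A universal list of cuts).** *Given $U\neq\emptyset$, one can compute in time $(NL)^{O(1)}$ a list of cuts, each with $\lesssim K$ spokes, with the following property. For every profile $h$, some cut in the list satisfies*
$$\sum_{\text{spokes}}\ \sum_{e\in\text{spoke}}\frac{w_H(e)+w_h(e)}{t(e)}\lesssim K,\qquad M_H(Z)+M_h(Z)\lesssim\frac{M_h(E(U))}K.\tag{4}$$

**Geometry of an optimal solution.** For the analysis, fix an optimal partition into groups. A group $g$ has mean $z_g$ and radius $r_g=\max_{x\in g}|x-z_g|$. Its *scale* $\sigma_g$ is the largest power of two not exceeding $\max(K,r_g/(40N^2))$, so $r_g\le80N^2\sigma_g$. Write $\sigma(q)$ for the scale of the group of $q$.

Let $h^*(q,s)=1$ if $s\le\sigma(q)$, and $0$ otherwise. Abbreviate $w^*=w_{h^*}$ and $M^*=M_{h^*}$. Since $\sum_e\min(1,s/\rho(q,e))^3=O(s^2)$, inequality (1) gives
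$$\sum_eM^*(e)\lesssim\sum_g\sigma_g^2\lesssim\mathrm{OPT}.\tag{5}$$

The *footprint* $F_g$ is the set of corners of the closed unit squares that meet
$$\Omega_g=\bigcup_{x\in g}\ \bigcup_{0\le u\le1}B\big(x+u(z_g-x),\,4u\sigma_g\big).$$
It is connected in $\Gamma$, avoids the boundary, has diameter $\lesssim\sigma_g$, and contains the homes of the members of $g$.

Optimality prevents much smaller groups from lying deep inside $\Omega_g$. As a result, a path that meets $F_g$ and has many edges controls the distance to the center of $g$, in every profile.

**Proposition 6 (Reaching the center).** *Let $H$ be a profile, and let $\pi$ be a path with $\sigma_g$ edges starting at $a\in F_g$. Every vertex $y\in B(z_g,\sigma_g)$ satisfies*
$$\mathrm{dist}_H(a,y)\lesssim w_H(\pi)+w^*(\pi).$$

**The algorithm.** A *request* $(i,Q)$ asks for one data point of color $i$ in the cell $Q$. The recursion starts with all interior vertices of $\Gamma$ and no requests. It uses two more parameters, $\beta$ and $\kappa_0$.

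> **Algorithm 1. Search for a certificate**
>
> **Input:** a vertex set $U$, a multiset of requests, and the data of the ancestor calls, numbered $1,\dots,r-1$ from the root.
>
> If $U=\emptyset$, return $0$ if there is no request and $\infty$ otherwise. If $U\ne\emptyset$, try all the following choices and keep the cheapest feasible outcome.
>
> 1. Choose a cut of $U$ from the list of Proposition 5.
> 2. Partition the vertices of each spoke into subpaths, called *pieces*, with at most $\beta$ pieces in total. The first vertex of a piece is its *portal*. For each piece and each $i\ge2$, choose a portal value in $(3L)^{-4}\mathbb Z\cap[-6mL,6mL]$. Extend it along the piece to a function $\theta_i$ with $J_i+d\theta_i=0$. Give each $a\in S\cap U$ the interval $I_i(a)$ with center $\theta_i(a)$ and length $t(a)$, using the first piece that contains $a$.
> 3. By linear programming, find a potential $\chi_{r,i}$ minimizing $\sum_{e\in Z}c_e^{\kappa_0}(J_i+d\chi_{r,i})$, subject to all intervals $I_i$ of this call and its ancestors. Define the pointwise operator $T_{r,i}f=\operatorname{median}(f-\psi,\ \chi_{r,i},\ f+\psi)$. For $a\in S\cap U$, fix $\varphi_i(a)=(T_{1,i}\cdots T_{r-1,i}\,\chi_{r,i})(a)$.
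> 4. Choose at most $\beta$ distinct links, with multiplicities at most $m$, whose cores are supported on edges with both endpoints in $U$. For each cell $Q'$, the number of links $(i,\cdot,Q')$ must not depend on $i$. Each copy of $(i,Q,Q')$ adds a request $(i,Q)$.
> 5. Split the requests into three parts. Serve the first part by distinct data points with homes in $S\cap U$, using bipartite matching. Pass the other two to recursive calls on $U_1$ and $U_2$.
>
> The cost of the outcome is the sum of the two recursive values, the prices from step 4, and $\Lambda\sum_ic_e^\kappa(\mathrm{res}_i)$ over the edges $e\in E(U)\setminus E(U_1\cup U_2)$. We say that these edges are *settled* by the call.

**Proposition 7 (Guarantee).** *There are $\kappa_0,\kappa\lesssim1$ and $\beta\lesssim K^5$, depending only on $N,\lambda,K$, for which Algorithm 1 returns a certificate whose value $v$ satisfies*
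$$v-(1+\varepsilon)\mathrm{OPT}\lesssim(\Lambda/K)\,\mathrm{OPT}.$$
*For integer $\Lambda\le K$, its running time is $\exp((NK\lambda)^{O(1)})$.*

*Proof of Theorem 2.* Take $\Lambda=(N\lambda/\varepsilon)^{C_1}$, with $C_1$ large enough that $\eta\le\varepsilon^2\mathrm{OPT}$ in Proposition 4. Require $K\ge(N\lambda/\varepsilon)^{C_2}$, with $C_2>C_1$ large enough that $v\le(1+2\varepsilon)\mathrm{OPT}$ in Proposition 7. Since $\lambda=O(\log(2mL_0K))$, the least such power of two is at most $(N\log(2mL_0)/\varepsilon)^{O(1)}$. We obtain $\mathcal F(\mu)\le(1+2\varepsilon)^2\mathrm{OPT}$, and it remains to rescale $\varepsilon$. ∎

**Clustering.** Apply Theorem 1 to every subfamily of the input, and take the best partition into at most $k$ subfamilies. This proves the following.

**Corollary.** *For every $k$, within the time bound of Theorem 1, one can compute diagrams $C_1,\dots,C_k$ that minimize $\sum_i\min_jd_2(D_i,C_j)^2$ up to a factor $1+\varepsilon$.*

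## 5 Conclusion

Although the convex relaxation is not exact, the mean of polylogarithmically many diagrams can be approximated to any fixed relative accuracy in quasi-polynomial time. In particular, this problem is not APX-hard unless NP has quasi-polynomial algorithms. The result is theoretical: the exponents are large, and the method does not compete with Sinkhorn iterations in practice. We do not know whether polynomial time is possible for fixed $N$, or quasi-polynomial time for unrestricted $N$.

## 6 Supplementary material

### 6.1 Proofs for Section 2

**Proof of Proposition 1.** Write $\mathrm{opt}=\min\widehat{\mathcal E}$. The triangle inequality gives $\mathrm{opt}\le\widehat{\mathcal E}(D_1)\le4N\,\mathrm{opt}$. If $\widehat{\mathcal E}(D_1)=0$, return $D_1$. Otherwise rescale by a power of two so that $\widehat{\mathcal E}(D_1)\in[\frac14,1]$. Then $1/(16N)\le\mathrm{opt}\le1$.

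Consider a mean $D^*$ with optimal matchings to the inputs. Every point of $D^*$ has a partner, since otherwise it could be deleted. Hence $|D^*|\le n$. Its projection on the diagonal lies in the convex hull of the projections of its partners, since otherwise it could be improved by sliding parallel to the diagonal. All its partners are within distance $1$ of it.

*Splitting.* Join input points at distance at most $2$, and treat each connected component as a separate instance. Restricting $D^*$ shows that the optima of the components sum to at most opt. Conversely, a union of solutions has energy at most the sum of their energies.

Put $\delta=\varepsilon/(4nN)$. By Minkowski's inequality, and after rescaling $\varepsilon$, it suffices to solve each component with
$$\sqrt{\widehat{\mathcal E}(D)}\le(1+\varepsilon)\sqrt{\mathrm{opt}}+\delta.$$
From now on the notation refers to one component. Its diameter is at most $2n$, and the observations on $D^*$ still hold.

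*Removing the diagonal.* Suppose all points are at distance more than $2$ from the diagonal. Then the optimal matchings leave no point of $D^*$ or $D_i$ unmatched. We take $X_i=D_i$, and $\mathrm{OPT}\le\mathrm{opt}$.

Otherwise, let $\Xi$ consist of $\ell+1$ equally spaced points, endpoints included, on the smallest diagonal segment containing all projections. Pick $\omega\in\Xi$ and put
$$X_i=D_i+\Xi+(n-|D_i|)\delta_\omega,\qquad\mu^*=D^*+\Xi+(n-|D^*|)\delta_\omega.$$
To match $\mu^*$ with $X_i$, keep the pairs of the optimal partial matching. On each side, what remains is $\Xi$ and at most $n$ other points. Match these in the order of their projections.

On either side, the $j$-th projection lies between the $(j-n)$-th and $j$-th points of $\Xi$, with indices truncated to their range. So each displacement along the diagonal is at most $2n^2/\ell$. The squared normal displacement is at most the sum of the two squared distances to the diagonal. Therefore
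$$\mathrm{OPT}\le\mathrm{opt}+N(\ell+1+n)(2n^2/\ell)^2\le\mathrm{opt}+(\delta/4)^2$$
for some $\ell=(nN/\varepsilon)^{O(1)}$.

In both cases, the points of any multiset $\mu$ that lie above the diagonal form a diagram $D$ with $d_2(D,D_i)\le W(\mu,X_i)$.

*Rounding.* The $X_i$ lie in a square of side $O(n)$. Rounding them to a grid of mesh $\delta/(10mN)$ changes $\sqrt{\mathcal F(\mu)}$ by at most $\delta/10$, for every $\mu$. Theorem 2 now applies with $m,L_0\le(nN/\varepsilon)^{O(1)}$ and gives the required bound. ∎

### 6.2 Proofs for Section 3

**Proof of Proposition 2.** Let $\tau(q)$ be the point of color $i$ in the group of $q$ in an optimal partition. The map $\tau$ is $N$-to-one, and $\sum_q|q-\tau(q)|^2\lesssim\mathrm{OPT}$. Let the numbers $a(q,e)$ attain $c^\kappa(f)$, and put $d(q,e)=\rho(q,e)+|q-\tau(q)|$.

*Inserting stops.* After discarding cycles, decompose $f$ into weighted paths of squares from $R_1$ to $R_i$, with total weight at most $|f(e)|$ across each edge $e$. Common mass uses trivial paths. Whenever a path crosses $e$, choose $q$ with probability proportional to $a(q,e)/\rho(q,e)$. Then, with probability $1/d(q,e)$, mark the crossing and insert a stop at $\tau(q)$. Different crossings are treated independently.

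The expected weight that chooses $(q,e)$ is at most $a(q,e)/\rho(q,e)$. Since $\sum_e\rho(q,e)^{-2}=O(\lambda)$, the expected measure of the stops is at most $\kappa'X_i$, for some $1\le\kappa'\lesssim1$. The hops between consecutive stops and path ends, together with mass left in place, therefore give a coupling of $R_1+\kappa'X_i$ and $R_i+\kappa'X_i$.

*Cost of the hops.* Fix a path and its choices of $q$, with values $d_1,d_2,\dots$. A hop between marks $j$ and $l$ that skips $s$ unmarked crossings has length at most $s+d_j+d_l$. At an end of the path, the corresponding term $d$ is omitted. The expected sum of $d_j^2$ over the marks is $\sum_jd_j$.

Let $p_{jl}=p_{lj}$ be the probability that all crossings between $j$ and $l$, inclusive, are unmarked. Using $1\le\frac12(d_j/d_l+d_l/d_j)$,
$$\mathbb E\sum_{\text{hops}}s^2=\sum_{j,l}p_{jl}\le\sum_jd_j\sum_l\frac{p_{jl}}{d_l}\le2\sum_jd_j.$$
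For the last step, $p_{jl}/d_l$ is at most the probability that $l$ is the first mark met when going from $j$ in its direction. The expected sum of squared hop lengths is thus at most $12\sum_jd_j$. Summing over paths,
$$\Theta:=W(R_1+\kappa'X_i,\ R_i+\kappa'X_i)^2\le12\alpha+12\sum_q|q-\tau(q)|\sum_e\frac{a(q,e)}{\rho(q,e)}.$$

Put $\alpha_q=\sum_ea(q,e)$. Splitting the inner sum at $\rho=R$ bounds it by $O(\kappa R)+\alpha_q/R$ for every $R>0$, hence by $O(\sqrt{\kappa\alpha_q})$. By Cauchy–Schwarz, $\Theta\lesssim\alpha+\sqrt{\alpha\,\mathrm{OPT}}$.

*Removing the congestion.* Let $\nu_t=X_i-tR_i+tR_1$ and $t_j=1-(1+1/\kappa')^{-j}$. Then $\Delta_j:=t_{j+1}-t_j=(1-t_{j+1})/\kappa'$. The measures $\nu_{t_j}$ and $\nu_{t_{j+1}}$ are obtained by adding $\Delta_jR_i$ and $\Delta_jR_1$, respectively, to
$$X_i-t_{j+1}R_i+t_jR_1\ \ge\ \Delta_j\kappa'X_i.$$
Their distance is therefore at most $\sqrt{\Delta_j\Theta}$. Finally, $\sum_{j\ge0}\sqrt{\Delta_j}\le3\sqrt{\kappa'}$, so $W(\nu_0,\nu_1)^2\le9\kappa'\Theta$. ∎

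**Proof of Proposition 3.** Let $p$ be a point, and let $\zeta$ be uniform in an axis-parallel square of side $s$. The segment $\{p+u(\zeta-p):u_0\le u\le1\}$ meets a given grid edge with probability at most $1/(u_0s)$. Indeed, up to a null set, the relevant points $\zeta$ form a trapezoid whose sections parallel to the edge have length at most $1/u_0$.

For the tail, $\xi$ is uniform in a square of side $b$, within distance $\lesssim b$ of $x$. An edge at distance $d\ge\frac12$ from $x$ can be met only at parameters $u\gtrsim d/b$. The probability is $\lesssim1/d\lesssim1/\rho(x,e)$.

For the core, $\zeta$ is uniform in a square of side $Kb$, within distance $\lesssim Kb$ of $\hat x$. An edge at distance $d$ from $\hat x$ can be met only at parameters $u\gtrsim\max(1/K,d/(Kb))$. The probability is $\lesssim1/(b+d)\lesssim1/\rho(x,e)$.

The statements on supports follow from the same distance bounds. ∎

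**Proof of Proposition 4.** Let $R_i$ be the ungrouped part of $X_i$, and put
$$f_i=\mathrm{res}_i-\sum\text{tails of color }1+\sum\text{tails of color }i.$$
All links of a group share the cell $Q'_g$, so $f_i$ has divergence $R_1-R_i$. We have $\sum b^2\le v/\Lambda$ and $c^\kappa(\mathrm{res}_i)\le v/\Lambda$. By (2) and Proposition 3, $f_i$ has cost $\lesssim\mathrm{OPT}/\Lambda$ at congestion $\lesssim1$. With $X_i'=X_i-R_i+R_1$, Proposition 2 gives
$$\eta:=\sum_iW(X_i,X_i')^2\lesssim\mathrm{OPT}/\sqrt\Lambda.$$
A grouped point satisfies $|x-\hat z|^2\le(1+\varepsilon)|\hat x-\hat z|^2+(1+1/\varepsilon)b^2$, which is at most the price of its link. Hence $\sum_iW(\mu,X_i')^2\le v$. The triangle and Minkowski inequalities finish the proof. ∎

### 6.3 Proofs for Section 4

**Proof of Proposition 5.** We first build one cut for a given profile $H$, in the manner of [14, 17]. We then choose the profiles.

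*Choice of $Y$.* Call an open $\mathrm{dist}_H$-ball $O$ *heavy* if
$$M_H(E(U)\cap E(O))>M_H(E(U))/K^2.$$
Give each vertex the total $M_H$-weight of its incident edges in $E(U)$. Every heavy ball has at least a fraction $1/(2K^2)$ of the vertex weight, and there are $L^{O(1)}$ distinct balls. The greedy algorithm therefore finds a nonempty set $Y$ of $O(K^2\lambda)$ vertices meeting all heavy balls.

*Choice of the spokes.* Take a spanning forest of shortest paths to $Y$, and add edges to $\Gamma$ to triangulate the sphere. Let $\mathcal D$ be the graph whose nodes are the triangles, adjacent across non-forest edges. It is planar and connected, and by Euler's formula its cycle rank is $|Y|-1$. Deleting leaves and suppressing nodes of degree two reduces it to $O(|Y|)$ nodes.

By the planar separator theorem [13], a planar graph on $s$ nodes has a tree decomposition of width $O(\sqrt s)$, computable in polynomial time. Undoing the reductions gives one of width $O(\sqrt{|Y|})$ for $\mathcal D$. Assign each vertex of $U$ to an incident triangle. Removing a suitable bag leaves components that each carry at most $|U|/2$ of these vertices. The spokes are the forest paths from the corners of the removed triangles to $Y$. There are $\lesssim K$ of them.

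Let $v\notin S$. No descendant of $v$, including $v$, is a corner of a removed triangle. The triangles touching the subtree of $v$ are connected in $\mathcal D$: a closed walk around this subtree visits all of them, and crosses a forest edge at most once, at the parent edge of $v$. They therefore lie in one remaining component of $\mathcal D$.

Adjacent vertices share a triangle, so every component of $\Gamma-S$ contains at most $|U|/2$ vertices of $U$. Grouping these components gives $U_1$ and $U_2$.

*Bounds for $H$.* Along a spoke, $w_H(e)$ is the decrease of $t$. By (3), the sum of $w_H(e)/t(e)$ along it is at most $1+\ln(\max t/\min w_H)\lesssim1$. The open ball with center $u$ and radius $t(u)$ misses $Y$, so it is not heavy. Hence $M_H(Z)\lesssim M_H(E(U))/K$.

*The list.* Let $\omega$ range over the powers of two needed to cover the possible values of $M_h(E(U))$, which lie between $(3L)^{-3}$ and $(NL)^{O(1)}$. For each $\omega$ and $H$, define a linear form, using the cut built for $H$:
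$$\ell_H(h)=\begin{cases}\displaystyle\frac1K\sum_{\text{spokes}}\sum_e\frac{w_h(e)}{t(e)}+\frac K\omega M_h(Z)&\text{if }M_H(E(U))\le2\omega,\\[2mm]-M_h(E(U))/\omega&\text{otherwise.}\end{cases}$$
In the first case $\ell_H(H)\lesssim1$.

Let $d=(\lambda+1)|P|$. Round the coefficients of $\ell_H$ to the nearest multiples of $1/(2d)$, obtaining a vector $\gamma_H$. Its norm is at most a fixed integer $R=(NL)^{O(1)}$. Start from the smallest profile. Repeat $4dR^2+1$ times: record the cut of $H$, then replace $H$ by the projection of $H+\gamma_H/(2R^2)$ onto the box of profiles. All iterates have denominator $4dR^2$, so this takes polynomial time.

Now fix $h$, and take $\omega$ with $\omega/2<M_h(E(U))\le\omega$. Whenever $\ell_H(h)-\ell_H(H)>1$, we have $\langle\gamma_H,h-H\rangle\ge\frac12$, and the update decreases $\|H-h\|_2^2$ by at least $1/(4R^2)$. This quantity starts at most $d$. Hence some iterate has $\ell_H(h)\le\ell_H(H)+1$.

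That inequality is impossible in the second case of the definition. So the iterate is in the first case, and $\ell_H(H)+\ell_H(h)\lesssim1$. This gives (4). ∎

The proof of Proposition 6 uses the following consequence of optimality.

**Lemma.** *Let $x\in g$ and $u\in[0,1]$. If a data point $q$ is within distance $10u\sigma_g$ of $y=x+u(z_g-x)$, then $u\sigma_g\lesssim\sigma(q)$.*

*Proof.* All scales are at least $K$, so we may assume $\sigma_g>K$. Then $r_g\ge40N^2\sigma_g$.

For a member $p$ of $g$, let $o$ be the mean of the other members, and let $B_p=B(c,R)$ be the disk with diameter $[p,o]$. We claim that the group $g'$ of $q$ satisfies
$$r_{g'}\ge(R-|q-c|)/3.\tag{6}$$
If $g'=g$, this follows from $R\le r_g$. Otherwise, let $p'\in g'$ have the color of $p$, and let $o'$ be the mean of the other members of $g'$. Exchanging $p$ and $p'$ does not lower the cost, which means $\langle p-p',o-o'\rangle\ge0$. The points $p',o',q$ are within $2r_{g'}$ of each other. Thus
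$$2|c-q|+4r_{g'}\ge|(p-p')+(o-o')|\ge|(p-p')-(o-o')|\ge2R-2r_{g'},$$
which proves (6).

The disk $B_p$ contains $B(z_g,|p-z_g|/N)$. If $|x-z_g|\ge r_g/(2N)$, then by convexity $B_x$ contains $B(y,ur_g/(2N^2))$. Otherwise $|y-z_g|<r_g/(2N)$, and the disk of a farthest member contains $B(y,r_g/(2N))$. In both cases some $B_p$ contains $B(y,20u\sigma_g)$. By (6), $r_{g'}\ge3u\sigma_g$, and $r_{g'}\le80N^2\sigma(q)$ concludes. ∎

**Proof of Proposition 6.** Write $\sigma=\sigma_g$ and
$$k_q(r)=r^{-1}\sum_sH(q,s)\min(1,s/r)^3.$$
This function is nonincreasing, and $k_q(r/C)\le C^4k_q(r)$ for $C\ge1$. The $j$-th edge of $\pi$ has $\rho(q,e)\le2(j+|q-a|)$, so
$$w_H(\pi)\gtrsim\sum_q\sum_{j=1}^\sigma k_q(j+|q-a|).\tag{7}$$
The same holds with $h^*$ in place of $H$.

Take a monotone lattice path $e_1,e_2,\dots$ from $a$ to $y$ that stays within distance $2$ of $[a,y]$. It has $\lesssim\sigma$ edges. Put $p_v=a+v(y-a)$, and call a data point $q$ *close* if $|q-p_v|\le v\sigma$ for some $v\in[0,1]$.

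If $q$ is not close, then $|q-p_v|\gtrsim|p_v-a|$ for all $v$. This implies $\rho(q,e_j)\gtrsim j+|q-a|$. By (7) and monotonicity of $k_q$, these points together contribute $\lesssim w_H(\pi)$ to the length of the path.

A close point contributes at most $(\lambda+1)\sum_j1/\rho(q,e_j)\lesssim1$, since a monotone path has $O(r)$ edges within distance $r\ge1$ of $q$. It remains to show that there are $\lesssim w^*(\pi)$ close points.

The vertex $a$ is within $4u_0\sigma+2$ of $x+u_0(z_g-x)$, for some $x\in g$ and $u_0\in[0,1]$. Let $q$ be close with parameter $v$, and put $u=(1-v)u_0+v$. Then $q$ is within $4u\sigma+2$ of $x+u(z_g-x)$. We get $v\sigma\le u\sigma\lesssim\sigma(q)$, by the Lemma if $u\sigma\ge1$ and trivially otherwise.

Since $|q-a|\lesssim v\sigma$, the integer $j_0=\lceil1+|q-a|\rceil$ satisfies $j_0\lesssim\min(\sigma,\sigma(q))$. In (7) for $h^*$, the point $q$ has $\gtrsim j_0$ terms with $j\le\min(\sigma,j_0)$, each of size $\gtrsim1/j_0$. So every close point contributes $\gtrsim1$, as required. ∎

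**Proof of Proposition 7.**

*Validity and running time.* The depth is $O(\lambda)$, and each interior vertex is fixed by exactly one call. In particular, no data point serves two requests. A neighbor of $U$ outside $U$ is on the boundary or has been fixed by an ancestor. Every non-boundary edge is settled exactly once.

When an edge is settled, both its endpoint values are known. Every chosen core that uses the edge belongs to the current call or an ancestor, by the support condition in step 4. Its residual is therefore known, and the two recursive calls are independent.

The counting condition in step 4 lets us assemble the served points into groups. So every feasible run produces a certificate with the computed value.

A call sees $O(\lambda\beta)$ distinct requests and tries $(NL)^{O(N\lambda\beta)}$ choices. Each choice requires rational computations of polynomial size. With depth $O(\lambda)$, this gives the running time. It remains to exhibit one run of small value.

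*Reference potentials.* For each optimal group put $b=\sigma_g/K$. Give each member $x$ the link formed by the cells of side $b$ containing $x$ and $z_g$. These satisfy the definition of a link. For $u\ge1/K$, the point $\hat x+u(\zeta-\hat x)$ is within $b+2u\sigma_g\le3u\sigma_g$ of $x+u(z_g-x)$. Hence the core is supported on edges with both endpoints in $F_g$.

Let $\widetilde G_i$ be the sum of all cores and tails of color $1$, minus those of color $i$. Its divergence is $X_1-X_i$, so $\widetilde G_i-J_i$ is the differential of a potential. Round this potential to the nearest multiples of $(3L)^{-4}$, obtaining $\varphi_i^*$, and put $G_i^*=J_i+d\varphi_i^*$. Then
$$|\varphi_i^*|\le6mL,\qquad c^1(G_i^*-\widetilde G_i)\le1,\qquad|G_i^*|\lesssim w^*.$$
The first bound follows from $|\widetilde G_i-J_i|\le5m$. For the second, charge the rounding error to one data point, at cost at most $(3L)^{-3}$ per edge. The third follows from Proposition 3 and (3).

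Fix $1\le A\lesssim1$ that dominates the implicit factors in this last bound and in Proposition 6. Put $\kappa_0=A(\lambda+1)$, so that $c_e^{\kappa_0}(G_i^*)\le AM^*(e)$.

*Cuts and portals.* In every call, choose a cut satisfying (4) for $h^*$. Calls at the same depth have disjoint sets $E(U)$. By (5),
$$\sum_{\text{calls}}\big(M_H(Z)+M^*(Z)\big)\lesssim\mathrm{OPT}/K.\tag{8}$$

Traverse each spoke towards $Y$, adding up $(w_H(e)+w^*(e))/t(e)$. Whenever the next edge would bring the sum above $1/(4A)$, skip that edge and start a new piece. By (4) there are $\lesssim K$ pieces. A piece $\pi$ with portal $p$ satisfies
$$w_H(\pi)+w^*(\pi)\le\frac{t(p)}{4A},\qquad t(a)\ge\tfrac34t(p)\quad\text{for all }a\in\pi.\tag{9}$$

Choose $\varphi_i^*(p)$ as the portal value. Then
$$|\varphi_i^*(a)-\theta_i(a)|\le\sum_{e\in\pi}|G_i^*(e)|\le t(p)/4\le t(a)/2.$$
So $\varphi_i^*$ respects every interval and is feasible in every linear program of step 3. Consequently
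$$\sum_{e\in Z}c_e^{\kappa_0}(J_i+d\chi_{r,i})\le AM^*(Z).\tag{10}$$

*Links and requests.* Follow each optimal group down the recursion, maintaining $F_g\subseteq U$. If $F_g$ misses $S$, then by connectedness it lies in $U_1$ or $U_2$, and the group passes to that call. Otherwise the group stops. We *drop* it if $F_g$ meets a piece with at least $2\sigma_g$ edges, and *select* it otherwise.

In step 4, choose the links of the selected groups. A selected group lies within distance $\lesssim Kb$ of a portal. For each portal and each side $b$, there are $\lesssim K^4$ possible links. So $\lesssim K^5$ distinct links suffice, which determines $\beta$. In step 5, send each request towards the home of the member that created it. All requests are then served.

Consider a dropped group. Let $a\in F_g$ lie on a piece with at least $2\sigma_g$ edges and portal $p$, in a spoke starting at $u$. The piece contains a path of $\sigma_g$ edges starting at $a$, and $t(p)>0$. By Proposition 6 and (9), every vertex $y\in B(z_g,\sigma_g)$ satisfies $\mathrm{dist}_H(a,y)\le t(p)/4<t(a)$. Since $\mathrm{dist}_H(u,a)=t(u)-t(a)$, we get $\psi(y)>0$. Also $y\in F_g\subseteq U$.

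Thus $Z$ contains the $\gtrsim\sigma_g^2$ edges incident to these vertices. On each of them, $a_{h^*}(x,e)\gtrsim1$ for $x\in g$. Distinct groups have distinct members, so (8) gives
$$\sum_{g\text{ dropped}}\sigma_g^2\lesssim\mathrm{OPT}/K.\tag{11}$$

*Error in the potentials.* Fix $i$ and omit it from the notation. Let $e$ be settled by call $r$, with ancestors $1,\dots,r-1$. We claim that
$$\varphi=T_1\cdots T_r\varphi^*\quad\text{at both endpoints of }e.$$
At a boundary vertex, both sides vanish. Suppose the endpoint $a$ was fixed by call $j\le r$. Each $T_l$ moves a value towards $\chi_l$ by at most $\psi_l$. The numbers $\varphi^*(a)$ and $\chi_l(a)$ for $l\ge j$ lie in $I(a)$, hence so does $(T_{j+1}\cdots T_r\varphi^*)(a)$. The length of $I(a)$ is at most $\psi_j(a)$, so $T_j$ sends this value to $\chi_j(a)$. The claim now follows from step 3.

The increment of a median of three functions along an edge lies between the smallest and largest of their increments. Therefore, for $e\in Z_l$ and any function $f$,
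$$|d(T_lf-\varphi^*)(e)|\le|d(f-\varphi^*)(e)|+w_{H_l}(e)+|G^*(e)|+|(J+d\chi_l)(e)|.$$
If $e\notin Z_l$, then $\psi_l$ vanishes at both endpoints of $e$, and $T_l$ changes neither value. Iterating,
$$|d(\varphi-\varphi^*)(e)|\le\sum_{l:\ e\in Z_l}\big(w_{H_l}(e)+|G^*(e)|+|(J+d\chi_l)(e)|\big).$$
The sum has $O(\lambda)$ terms. By (2), (3), (8) and (10), the flow $d(\varphi-\varphi^*)$ has cost $\lesssim\mathrm{OPT}/K$ at congestion $\lesssim1$.

*The value.* The flow $\mathrm{res}_i$ is the sum of four flows, with the following costs at congestion $\lesssim1$:

- $d(\varphi_i-\varphi_i^*)$, of cost $\lesssim\mathrm{OPT}/K$;
- $G_i^*-\widetilde G_i$, of cost at most $1\le\mathrm{OPT}/K^2$;
- a signed sum of the tails of colors $1$ and $i$, of cost $\lesssim\sum b^2\lesssim\mathrm{OPT}/K^2$ by (5);
- a signed sum of cores of dropped groups, of cost $\lesssim\mathrm{OPT}/K$ by (11).

By (2), $c^\kappa(\mathrm{res}_i)\lesssim\mathrm{OPT}/K$ for a suitable $\kappa\lesssim1$. Finally, the total price is at most
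$$(1+\varepsilon)\sum_g\sum_{x\in g}\big(|x-z_g|+2b\big)^2+\Lambda\sum_g\sum_{x\in g}b^2.$$
By Cauchy–Schwarz and $\sum b^2\lesssim\mathrm{OPT}/K^2$, this exceeds $(1+\varepsilon)\mathrm{OPT}$ by $\lesssim\Lambda\,\mathrm{OPT}/K$. The algorithm returns a certificate at least as cheap as the one from this run. ∎
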